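\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Outer approximation with arbitrary subgradients: existence and worst-case size of reformulations of convex MINLP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outer approximation is known to be valid for convex mixed-integer nonlinear programs (MINLPs) with non-differentiable constraints if the subgradients are taken from the KKT conditions. We ask whether the constraints can be reformulated so that arbitrary subgradients give an exact MILP master program for every differentiable convex objective. Throughout, there are finitely many integer assignments, every subproblem is bounded and satisfies Slater's condition, and linear constraints are not counted.

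Suppose first that the auxiliary variables are continuous. Consider the maximum of $N$ differentiable convex functions, at most $k$ of which vanish at any feasible point. The worst-case number of constraints needed is exactly the least size of the ground set of a $(k-1)$-cover-free family of $N$ sets. The worst case is attained by convex quadratics in $2k$ variables, for which a differentiable reformulation needs $N$ constraints. We also characterize the problems that have a finite reformulation, and give one that has none although every subdifferential is a point or a segment. If auxiliary integer variables are allowed, a semialgebraic problem has such a reformulation if and only if the feasible sets of its subproblems have polyhedral tangent cones.
\end{abstract}

\section{Introduction}

Norms and pointwise maxima are common in optimization models with continuous and discrete variables, and they lead to convex MINLPs whose constraints are not differentiable. Let $f,g_1,\dots,g_N:\R^n\times\R^p\to\R$ be convex, let $X\subset\R^n$ be a polytope and let $Y\subset\mathbb Z^p$ be finite and nonempty. We consider the problem
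\begin{equation}\label{P}
{\rm (P)}\left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{x,\,y} & f(x,y)\\
{\rm subject\ to} & g_i(x,y)\le 0,\quad i=1,\dots,N,\\
& x\in X,\ y\in Y.
\end{array}\right.
\end{equation}
The objective $f$ is taken to be differentiable, since a nonsmooth objective can be moved into the constraints.

The outer approximation method of Duran and Grossmann \cite{DG} and Fletcher and Leyffer \cite{FL} fixes $y$, solves the continuous subproblem and linearizes the data at its solution. Eronen, M\"akel\"a and Westerlund \cite{EMW} observed that the method can cycle when gradients are replaced by arbitrary subgradients. Wei and Ali treated partially differentiable data in \cite{WA0}. In \cite{WA} they proved, for general convex data under Slater's condition, that subgradients satisfying the KKT conditions give an equivalent MILP and a finite algorithm. Such subgradients must be found for all the functions jointly, so they are not what a subgradient routine normally returns. They have been obtained from conic duality \cite{DU} and from bundle methods \cite{DO}, and the recent algorithm of Wei, Liu and Zeng \cite{WLZ} solves a separate system for them at each iteration. Tamm and Kronqvist \cite{TK} study the related cycling caused by a failing constraint qualification.

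The counterexamples in \cite{EMW} and \cite[Example 3.1]{WA} concern one description of the feasible set, and a different description may remove the difficulty. For instance, a maximum of differentiable functions can be split into its pieces. It is also known that auxiliary variables can improve outer approximation greatly \cite{LYBV}. This raises the question of how far the theorems of \cite{WA} can be freed from the KKT choice by reformulating the constraints. We know of no earlier lower bound for this question.

For continuous auxiliary variables we determine when such a reformulation exists. For a maximum of differentiable functions we also find its exact worst-case size, which turns out to be the optimal length of a superimposed code in the sense of Kautz and Singleton \cite{KS}. For example, there are $N$ convex quadratics on $\R^4$ whose maximum is one constraint for the method of \cite{WA}, needs $\log_2N+\frac12\log_2\log_2N+O(1)$ constraints if the subgradients are arbitrary, and needs $N$ constraints if they are to be differentiable. For auxiliary integer variables we settle the existence question in the semialgebraic case. Even then the second-order cone in $\R^3$ has no reformulation of this kind.

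Our lower bounds borrow two ideas from the theory of extended formulations. Recording which constraints are tight on a face goes back to Yannakakis \cite{Y}. Neighborliness, such as that of nonnegative polynomials with prescribed double roots, was used as an obstruction to conic lifts by Fawzi \cite{F}, Averkov \cite{A} and Saunderson \cite{S}. Those results restrict the cones that may be used. Here a constraint may be any convex function of any number of variables, and the restriction comes from the way it is linearized.

Section 2 collects notation and known facts. Section 3 defines reformulations and states the results, together with examples. Section 4 contains the conclusions, and the longer proofs are given in Section 5.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. The tangent and normal cones of a closed convex set $\Omega$ at $x$ are $T(\Omega,x)$ and $N(\Omega,x)$. All convex functions are finite everywhere. A \emph{cut} of a convex function $\varphi$ at $\bar z$ is an affine function $\varphi(\bar z)+\langle\xi,\cdot-\bar z\rangle$ with $\xi\in\partial\varphi(\bar z)$.

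\begin{pro}[{\cite[Proposition 2.3]{WA}}]\label{ext}
If $\phi$ is convex on $\R^n\times\R^p$ and $\xi\in\partial\phi(\cdot,\bar y)(\bar x)$, then $(\xi,\eta)\in\partial\phi(\bar x,\bar y)$ for some $\eta\in\R^p$.
\end{pro}

The next two formulas are standard; see \cite[Section 28]{R} and \cite[Chapter VI]{HL}.

\begin{pro}\label{kkt}
{\rm (i)} Let $Z$ be a polyhedron, let $\varphi_1,\dots,\varphi_m$ be convex and all negative at some point of $Z$, and let $Q=\{z\in Z:\varphi_r(z)\le0\ \forall r\}$. Then
\[
N(Q,z)=N(Z,z)+\sum_{r:\,\varphi_r(z)=0}\R_+\partial\varphi_r(z)\qquad\text{for all }z\in Q.
\]
{\rm (ii)} If $\varphi$ is the maximum of a compact set $C$ of affine functions, then $\partial\varphi(z)=\conv\{\nabla a:a\in C,\ a(z)=\varphi(z)\}$.
\end{pro}

\begin{pro}\label{flat}
If a convex function $\varphi$ vanishes on a nonempty convex set $F$, then some affine function is a cut of $\varphi$ at every point of $F$.
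\end{pro}

\noindent{\bf Proof.} Take a cut at a relative interior point of $F$. It is nonpositive on $F$ and zero at that point, so it vanishes on $F$. $\Box$

\medskip
Let $K\subset\R^n$ be a convex body with a fixed interior point $o$. We put
\[
K^*:=\{a\text{ affine}:\ a\le0\text{ on }K,\ a(o)=-1\},\qquad E(x):=\{a\in K^*:a(x)=0\}.
\]
The map $a\mapsto\nabla a$ identifies $K^*$ with the polar body of $K-o$. For a boundary point $x$ of $K$, the set $E(x)$ is a nonempty face of $K^*$, and the gradients of its extreme points generate $N(K,x)$. The cone $T(K,x)$ is polyhedral if and only if $E(x)$ has finitely many extreme points.

Let $N\ge k\ge2$. Sets $S_1,\dots,S_N$ are \emph{$(k-1)$-cover-free} if none of them is contained in the union of $k-1$ others \cite{KS,EFF}. We denote by $\tau(N,k)$ the least $m$ for which $[m]$ has $N$ such subsets. By Sperner's theorem,
\[
\tau(N,2)=\min\Big\{m:\binom{m}{\lfloor m/2\rfloor}\ge N\Big\}=\log_2N+\tfrac12\log_2\log_2N+O(1).
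\]
It is also known \cite{DR,EFF,Fu} that there are absolute constants $c_1,c_2>0$ with
\[
c_1\frac{k^2\log N}{\log k}\le\tau(N,k)\le c_2k^2\log N\qquad\text{for }N\ge k^3.
\]

\section{Main Results}

We work under the following form of Slater's condition.

\medskip
\noindent Assumption (A) {\it The polytope $X$ has nonempty interior, and for each $y\in Y$ there is $x\in X$ with $g_i(x,y)<0$ for all $i$.}

\medskip
\noindent Thus infeasible assignments have been discarded, as in \cite[Theorem 3.2]{WA}; the cuts that exclude them do not depend on the objective. The feasible set of each subproblem,
\[
K_y:=\{x\in X:g_i(x,y)\le0\ \forall i\},
\]
is a convex body. We fix an interior point $o_y$ of $K_y$. By convexity and (A), $g_i(o_y,y)<0$ for all $i$.

\medskip
{\bf 3.1. Selection-free reformulations.} A reformulation may use any number of auxiliary continuous variables $w$ and auxiliary integer variables $v$. Write $z=(x,w)$ and $\pi(z)=x$. A \emph{reformulation} of (P) consists of a finite set $\mathcal H$ of assignments $h=(y_h,v_h)$ with $y_h\in Y$, a polytope $Z$ in $(z,h)$-space, and convex functions $G_1,\dots,G_m$ on that space. With
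\[
Z_h:=\{z:(z,h)\in Z\},\qquad Q_h:=\{z\in Z_h:G_r(z,h)\le0\ \forall r\},
\]
we require that
\begin{itemize}
\item[(R1)] $K_y=\bigcup_{h:\,y_h=y}\pi(Q_h)$ for every $y\in Y$;
\item[(R2)] for every $h\in\mathcal H$, all the functions $G_r(\cdot,h)$ are negative at some point of $Z_h$.
\end{itemize}
The \emph{size} of the reformulation is $m$. The linear constraints defining $Z$ pass unchanged to the master program and are not counted. A reformulation is \emph{continuous} if it has no variables $v$, so that $\mathcal H=Y$.

Given $f$, choose for each $h\in\mathcal H$ a minimizer $z_h=(x_h,w_h)$ of $f(x,y_h)$ over $Q_h$, and a cut $\ell_{h,r}$ of each $G_r$ at $(z_h,h)$. The master program is
\begin{equation}\label{MP}
{\rm (MP)}\left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{z,\,y,\,v,\,\theta} & \theta\\
{\rm subject\ to} & f(x_h,y_h)+\langle\nabla f(x_h,y_h),(x-x_h,y-y_h)\rangle\le\theta\quad\forall h\in\mathcal H,\\
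& \ell_{h,r}(z,y,v)\le0\quad\forall h\in\mathcal H,\ r\in[m],\\
& (z,y,v)\in Z,\ (y,v)\in\mathcal H.
\end{array}\right.
\end{equation}
It is a relaxation of (P). We call the reformulation \emph{selection-free} if (MP) and (P) have the same optimal value for every differentiable convex $f(x,y)$ and every choice of minimizers and cuts. This is the conclusion of \cite[Theorems 3.2 and 3.5]{WA} without the KKT requirement. It is essential to ask this for all $f$: for one fixed $f$, the KKT cuts themselves could be included in $Z$.

The algorithm of \cite{WA} solves relaxations of (MP) and stops when none of their feasible points has $\theta$ below the best objective value found. If a reformulation is not selection-free, then for some $f$ and some fixed choice of minimizers and cuts this never happens, from any starting assignment.

To pass to a single subproblem, consider a polytope $Z'$ in $z$-space and convex functions $\varphi_1,\dots,\varphi_m$. Let $Q=\{z\in Z':\varphi_r(z)\le0\ \forall r\}$. We call the system $(Z';\varphi_1,\dots,\varphi_m)$ \emph{exact} if
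\begin{equation}\label{E}
N(\pi(Q),x)\times\{0\}\ \subset\ N(Z',z)+\sum_{r:\,\varphi_r(z)=0}\R_+\xi_r
\end{equation}
for every $z=(x,w)\in Q$ and every choice of $\xi_r\in\partial\varphi_r(z)$. The following proposition, proved in Section 5, shows that cuts from other subproblems help no more than finitely many linear constraints do.

\begin{pro}\label{red}
Assume {\rm (A)} and consider a continuous reformulation of {\rm (P)}.

{\rm (i)} If it is selection-free, then for every $y\in Y$ there is a polytope $Z'$ with $Q_y\subset Z'\subset Z_y$ such that $(Z';G_1(\cdot,y),\dots,G_m(\cdot,y))$ is exact.

{\rm (ii)} If $(Z_y;G_1(\cdot,y),\dots,G_m(\cdot,y))$ is exact for every $y\in Y$, then it is selection-free. Moreover, the outer approximation algorithm with arbitrary subgradients stops at the optimal value after at most $|Y|$ iterations.
\end{pro}

{\bf 3.2. The size of a reformulation.} Suppose that $g_1,\dots,g_N$ are differentiable. With the KKT choice, the single constraint $\max_ig_i\le0$ is enough. Without it, one can always use all $N$ constraints. The next example is the worst case among problems in which at most $k$ of them are active at a time.

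\medskip
\noindent{\bf Example 3.1.} Let $N\ge k\ge2$, $n=2k$ and $\kappa=1/(8k^2N^{2k-2})$. For $x\in\R^{2k}$ define
\begin{equation}\label{hard}
\psi_x(s):=\kappa s^{2k}+\sum_{j=1}^{2k}x_js^{j-1},\qquad g_i(x):=\psi_x'(i)^2-\psi_x(i)\quad(i\in[N]).
\end{equation}
The $g_i$ are convex quadratics that do not depend on $y$, and $Y$ is arbitrary.

Let $A\subset[N]$ have $k$ elements and let $t\in\R^A$. By Hermite interpolation there is a unique point $x=x_A(t)$, depending continuously on $t$, such that
\[
\psi_x'(i)=t_i\quad\text{and}\quad\psi_x(i)=t_i^2\qquad(i\in A).
\]
Thus $g_i(x_A(t))=0$ for $i\in A$. At $t=0$ the polynomial is $\kappa\omega_A^2$, where $\omega_A(s)=\prod_{i\in A}(s-i)$. Since $|\omega_A'(j)|\le kN^{k-1}$ for $j\in[N]$,
\[
g_j(x_A(0))=\kappa\,\omega_A(j)^2\big(4\kappa\,\omega_A'(j)^2-1\big)<0\qquad(j\in[N]\setminus A).
\]
By convexity, at every point of the convex hull of the points $x_A(0)$ at least $N-k$ of the $g_j$ are negative. This is an open condition, so it holds on some polytope $X$ containing that hull in its interior. With this $X$, at most $k$ constraints vanish at any feasible point. Assumption (A) holds, because increasing $x_1$ decreases every $g_i$. Finally, there is $\rho>0$ such that $x_A(t)$ is feasible for all $A$ and all $t\in(-\rho,\rho)^A$.

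\begin{them}\label{size}
Let $N\ge k\ge2$.

{\rm (i)} Assume {\rm (A)}. If $g_1,\dots,g_N$ are differentiable and at most $k$ of them vanish at each feasible point, then {\rm (P)} has a selection-free reformulation of size $\tau(N,k)$ with no auxiliary variables.

{\rm (ii)} Every selection-free continuous reformulation of Example 3.1 has size at least $\tau(N,k)$.

{\rm (iii)} Every continuous reformulation of Example 3.1 in which the functions $G_r(\cdot,y)$ are differentiable has size at least $N$.
\end{them}

The proof is in Section 5. Parts (ii) and (iii) hold however many auxiliary continuous variables and linear constraints are used. By (iii), splitting a maximum into its pieces can be the smallest way to reach the differentiable setting of \cite{FL}. By (i), for fixed $k$ this setting can require exponentially more constraints than outer approximation with arbitrary subgradients does.

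\medskip
{\bf 3.3. The existence of a reformulation.} We return to general convex constraints. An \emph{isolating family} for a convex body $K$ is a finite family of compact sets $C_1,\dots,C_s\subset K^*$ with the following property: for every boundary point $x$ of $K$ and every extreme point $a$ of $E(x)$, there is $r$ with
\[
C_r\cap E(x)=\{a\}.
\]
The next theorem shows in particular that auxiliary continuous variables have no effect on existence.

\begin{them}\label{exist}
Under {\rm (A)}, the following statements are equivalent.

{\rm (i)} Problem {\rm (P)} has a selection-free continuous reformulation.

{\rm (ii)} A selection-free reformulation is obtained by adding finitely many redundant convex constraints to {\rm (P)}, with no new variables.

{\rm (iii)} Every $K_y$ has an isolating family.
\end{them}

\noindent{\bf Example 3.2.} Let $X=[-10,10]^4$ and take the single constraint
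\[
g(x):=\max_{s\in\R}\,\big(-q_x(s)\big)\le0,\qquad q_x(s):=s^4+x_4s^3+x_3s^2+x_2s+x_1.
\]
A quartic has at most two global minimizers, so every subdifferential of $g$ is a point or a segment. Assumption (A) holds with $o=(1,0,0,0)$. Put $a_s(x):=-q_x(s)/(s^4+1)$. For distinct $\sigma,\sigma'\in(0,1)$, the polynomial $(s-\sigma)^2(s-\sigma')^2$ equals $q_x$ for a point $x$ interior to $X$, and $E(x)$ is the segment with endpoints $a_\sigma\ne a_{\sigma'}$. Given finitely many sets $C_r$, two of the functions $a_\sigma$ belong to exactly the same ones. Hence there is no isolating family, and no continuous reformulation is selection-free.

\medskip
In the plane the condition can be made explicit. Let $\mathcal E_0$ be the set of edges of $K^*$, that is, of the segments $E(x)$ at the corners $x$ of $K$. Let $\mathcal E_{j+1}$ consist of those $e\in\mathcal E_j$ every neighborhood of which meets infinitely many members of $\mathcal E_j$.

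\begin{them}\label{plane}
A convex body $K\subset\R^2$ has an isolating family if and only if $\mathcal E_j=\emptyset$ for some finite $j$.
\end{them}

For instance, let $s_1,s_2,\dots$ be the rationals in $(0,1)$, and consider $\sum_\nu2^{-\nu}|x_1-s_\nu|\le x_2$ on $X=[0,1]\times[0,2]$. Each corner with $x_1=s_\nu$ is a limit of other such corners, so their edges lie in every $\mathcal E_j$. This constraint therefore has no selection-free continuous reformulation. Theorems \ref{exist} and \ref{plane} are proved in Section 5.

\medskip
{\bf 3.4. Auxiliary integer variables.} New integer variables make it possible to duplicate a subproblem. The objective cannot distinguish the two copies, and each can supply cuts for the other. For semialgebraic problems only a local obstruction then remains.

\begin{them}\label{integer}
Assume {\rm (A)}, and allow both kinds of auxiliary variables.

{\rm (i)} If {\rm (P)} has a selection-free reformulation, then $T(K_y,x)$ is polyhedral for all $y\in Y$ and $x\in K_y$.

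{\rm (ii)} If every $K_y$ is semialgebraic and all these cones are polyhedral, then {\rm (P)} has a selection-free reformulation with $|\mathcal H|=2|Y|$.
\end{them}

\noindent{\bf Remark 3.1.} By (i), the constraint $\sqrt{x_1^2+x_2^2}\le x_3$ on $X=[-1,1]^3$ has no selection-free reformulation at all. By (ii), Example 3.2 has one, so the word ``continuous'' cannot be removed from Theorem \ref{exist}. Part (ii) concerns the complete master program; an algorithm based on it should linearize both copies of a subproblem together. The reformulations constructed for Theorems \ref{size} and \ref{exist} satisfy the hypothesis of Proposition \ref{red}(ii), and need no change to the algorithm.

\section{Conclusions}

The KKT choice of subgradients in \cite{WA} cannot in general be avoided by an exact, objective-independent reformulation that preserves Slater's condition. Non-polyhedral tangent cones rule out every such reformulation. With continuous auxiliary variables there is also a global obstruction, described completely by isolating families. For a maximum of $N$ differentiable functions with at most $k$ active, the worst-case cost is then exactly $\tau(N,k)$ constraints. When auxiliary integer variables are allowed, we have not determined the least size, nor characterized existence outside the semialgebraic case.

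\section{Appendix: proofs of Proposition 3.1 and Theorems 3.1--3.4}

We begin with a lemma in which the objective is varied near one point while the cuts from all distant subproblems stay fixed.

\begin{lem}\label{loc}
Consider a selection-free reformulation. Fix $\bar y\in Y$ and put $V(x):=\{h\in\mathcal H:y_h=\bar y,\ x\in\pi(Q_h)\}$. For every $x_0\in K_{\bar y}$ there are a neighborhood $U$ of $x_0$ and a finite set $\mathcal L$ of cuts of the $G_r$ with the following property.

Let $\bar x\in U\cap K_{\bar y}$ satisfy $V(\bar x)=V(x_0)$. For each $h\in V(x_0)$ choose any $z_h\in Q_h$ with $\pi(z_h)=\bar x$, and any cut of each $G_r$ at $(z_h,h)$. For $h\in V(x_0)$, let $\Pi_h$ be the polytope of those $z\in Z_h$ for which all the chosen cuts and all members of $\mathcal L$ are nonpositive at $(z,h)$. Then $\pi(\Pi_h)\subset\bar x+T(K_{\bar y},\bar x)$.
\end{lem}

\noindent{\bf Proof.} Choose an open ball $B$ of radius $R$ about $(x_0,\bar y)$ that misses the compact sets $\pi(Q_h)\times\{y_h\}$ for $h\notin V(x_0)$. Let $\chi$ be a $C^\infty$ function with compact support in $B$ that equals $1$ near $(x_0,\bar y)$. For $b\in\R^n$ put
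\[
f_b(x,y):=\tfrac12\|x-x_0\|^2+\tfrac12\|y-\bar y\|^2+\chi(x,y)\langle b,x-x_0\rangle.
\]
The Hessian of $f_b$ is $I+O(\|b\|)$, uniformly in $(x,y)$. So there is $\delta>0$ such that $5\delta^2<R^2$, $\chi=1$ on the ball of radius $\delta$ about $(x_0,\bar y)$, and $f_b$ is strictly convex whenever $\|b\|<2\delta$. Let $U$ be the open ball of radius $\delta$ about $x_0$. For $h\notin V(x_0)$ the subproblem with objective $f_b$ does not depend on $b$. Fix a minimizer and cuts for each such $h$, and let $\mathcal L$ consist of these cuts.

Suppose that the conclusion fails. Then $\langle c,\pi(z)-\bar x\rangle>0$ for some $h\in V(x_0)$, $z\in\Pi_h$ and $c\in N(K_{\bar y},\bar x)$, and we may assume $\|c\|<\delta$. Take $b=x_0-\bar x-c$, so that $\nabla_xf_b(\bar x,\bar y)=-c$. Then $\bar x$ minimizes $f_b(\cdot,\bar y)$ on $K_{\bar y}$, and the chosen points solve the subproblems in $V(x_0)$. Moreover $f_b(\bar x,\bar y)\le5\delta^2/2<R^2/2$, while $f_b\ge R^2/2$ outside $B$. Hence $f^*:=f_b(\bar x,\bar y)$ is the optimal value of (P).

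Form (MP) from the chosen cuts and $\mathcal L$, and let $z'=z_h+\varepsilon(z-z_h)\in\Pi_h$ with $\varepsilon>0$ small. The objective cut at $(\bar x,\bar y)$ is less than $f^*$ at $(\pi(z'),\bar y)$. By strict convexity, the other objective cuts are less than $f^*$ at $(\bar x,\bar y)$, and hence also at $(\pi(z'),\bar y)$. So the value of (MP) is less than $f^*$, a contradiction. $\Box$

\medskip
{\it Proof of Proposition \ref{red}.} (i) Apply Lemma \ref{loc} with $\bar y=y$. Here $V(x)=\{y\}$ for all $x\in K_y$. Cover $K_y$ by finitely many of the neighborhoods $U$. Obtain $Z'$ from $Z_y$ by adding the inequalities $\ell(\cdot,y)\le0$ for all $\ell$ in the corresponding sets $\mathcal L$. These inequalities hold on $Q_y$.

Let $z=(x,w)\in Q_y$, $\xi_r\in\partial G_r(\cdot,y)(z)$ and $c\in N(K_y,x)$. By Proposition \ref{ext}, each $\xi_r$ comes from a cut of $G_r$ at $(z,y)$. By the lemma, $z$ maximizes $\langle c,\pi(\cdot)\rangle$ over
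\[
\{z'\in Z':G_r(z,y)+\langle\xi_r,z'-z\rangle\le0\ \forall r\}.
\]
Linear programming duality gives \eqref{E}.

(ii) This is the argument of \cite{FL,WA}. Apply \eqref{E} at $z_y$ to $-\nabla_xf(x_y,y)\in N(K_y,x_y)$. It shows that the cuts generated at $y$ force $\theta\ge f(x_y,y)$ at the assignment $y$. So (MP) has the value of (P), and the algorithm never repeats an assignment. When it stops, no feasible point improves on the best value found, since all cuts are valid. $\Box$

\medskip
{\it Proof of Theorem \ref{size}.} (i) Let $S_1,\dots,S_N\subset[m]$ be $(k-1)$-cover-free, with $m=\tau(N,k)$. Each $S_i$ is nonempty, and by minimality each $r\in[m]$ lies in some $S_i$. Put $Z=X\times\conv Y$ and
\[
G_r:=\max\{g_i:r\in S_i\}.
\]
Since $\max_rG_r=\max_ig_i$, conditions (R1) and (R2) hold. Let $(x,y)$ be feasible and let $I=\{i:g_i(x,y)=0\}$. As $|I|\le k$, for each $i\in I$ there is $r\in S_i$ lying in no $S_j$ with $j\in I\setminus\{i\}$. Then $G_r=g_i$ near $(x,y)$. So every choice of subgradients of the active functions $G_r(\cdot,y)$ includes $\nabla_xg_i(x,y)$ for all $i\in I$. Proposition \ref{kkt}(i) gives \eqref{E}, and Proposition \ref{red}(ii) applies.

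(ii) Fix $y$ and write $K=K_y$, $Q=Q_y$ and $\varphi_r=G_r(\cdot,y)$. By Proposition \ref{red}(i) we have an exact system $(Z';\varphi_1,\dots,\varphi_m)$ with feasible set $Q$. For $i\in[N]$ and $|s|<\rho$ consider the affine function
\[
a_{i,s}(x):=2s\psi_x'(i)-s^2-\psi_x(i)=g_i(x)-(\psi_x'(i)-s)^2.
\]
It is nonpositive on $K$, and
\begin{equation}\label{val}
a_{i,s}(x_A(t))=-(t_i-s)^2\qquad(i\in A).
\end{equation}
Hence $F(i,s):=\{z\in Q:a_{i,s}(\pi(z))=0\}$ is nonempty and convex. By the pigeonhole principle there are an infinite set $T_i\subset(-\rho,\rho)$ and a set $S_i\subset[m]$ such that
\[
S_i=\{r:\varphi_r\text{ vanishes on }F(i,s)\}\qquad\text{for all }s\in T_i.
\]
For $s\in T_i$ and $r\in S_i$, Proposition \ref{flat} gives an affine minorant $\ell_{i,s,r}$ of $\varphi_r$ that vanishes on $F(i,s)$. We shall show that $S_1,\dots,S_N$ are $(k-1)$-cover-free.

Fix a $k$-element set $A$, an index $i\in A$, and $t_j\in T_j$ for $j\in A\setminus\{i\}$. For $s\in T_i$ put $t_i=s$ and choose $z(s)\in Q$ with $\pi(z(s))=x_A(t)$. By \eqref{val},
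\begin{equation}\label{meet}
z(s)\in F(i,s)\cap F(j,t_j)\qquad(s\in T_i,\ j\in A\setminus\{i\}).
\end{equation}

\noindent{\it Claim. There is $r\in S_i$ such that no affine minorant of $\varphi_r$ vanishes at all the points $z(s)$, $s\in T_i$.}

\smallskip
Suppose instead that every $r\in S_i$ has such a minorant $\ell_r$. The polytope
\[
\Pi:=\{z\in Z':\ell_r(z)\le0\ \forall r\in S_i\}
\]
contains $Q$ and does not depend on $s$. Fix $s\in T_i$. For $r\in S_i$ take $\xi_r=\nabla\ell_r$, which is a subgradient of $\varphi_r$ at $z(s)$. For the other $r$ take any subgradient at $z(s)$. Since $\nabla a_{i,s}\in N(K,\pi(z(s)))$, inclusion \eqref{E} gives $\lambda_r\ge0$ and $\gamma\in N(Z',z(s))$ with
\begin{equation}\label{cert}
a_{i,s}(\pi(z))=\langle\gamma,z-z(s)\rangle+\sum_{r:\,\varphi_r(z(s))=0}\lambda_r\langle\xi_r,z-z(s)\rangle\qquad\text{for all }z.
\end{equation}
For $z\in F(i,s)$ the left side is zero and every term on the right is nonpositive, so every term is zero. If $\lambda_r>0$, it follows that
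\[
0\ge\varphi_r(z)\ge\langle\xi_r,z-z(s)\rangle=0\qquad\text{on }F(i,s),
\]
and therefore $r\in S_i$. For such $r$ we have $\langle\xi_r,z-z(s)\rangle=\ell_r(z)$. Thus \eqref{cert} shows that $a_{i,s}\circ\pi\le0$ on $\Pi$. Its zero set in $\Pi$ is a face, which by \eqref{val} contains $z(s)$ and no $z(s')$ with $s'\ne s$. So the polytope $\Pi$ has infinitely many faces. This contradiction proves the claim.

\smallskip
Let $r$ be given by the claim. If $r\in S_j$ for some $j\in A\setminus\{i\}$, then by \eqref{meet} the minorant $\ell_{j,t_j,r}$ vanishes at all $z(s)$, which is impossible. Hence $S_i\not\subset\bigcup_{j\in A\setminus\{i\}}S_j$. Since $A$ and $i$ were arbitrary, $m\ge\tau(N,k)$.

(iii) If the $\varphi_r$ are differentiable, then $(Z_y;\varphi_1,\dots,\varphi_m)$ is exact by (R2) and Proposition \ref{kkt}(i), so the proof of (ii) applies. For each $i$, let $r_i\in S_i$ be given by the claim for some $A\ni i$. Then the functions $\ell_{i,s,r_i}$, $s\in T_i$, are not all equal.

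Suppose that $r_i\in S_j$ for some $j\ne i$, and fix $t_j\in T_j$. By \eqref{meet}, applied to a $k$-element set containing $i$ and $j$, the set $F(j,t_j)$ meets $F(i,s)$ for every $s\in T_i$. A differentiable function has only one cut at each point, so $\ell_{i,s,r_i}=\ell_{j,t_j,r_i}$ for all $s\in T_i$. This is a contradiction. Hence $r_1,\dots,r_N$ are distinct and $m\ge N$. $\Box$

\medskip
{\it Proof of Theorem \ref{exist}.} Clearly (ii) implies (i).

(i)$\Rightarrow$(iii). Fix $y$, write $K=K_y$, and take an exact system $(Z';\varphi_1,\dots,\varphi_m)$ from Proposition \ref{red}(i). List the affine inequalities defining $Z'$ as $\varphi_r\le0$ for $m<r\le M$. For $S\subset[M]$ define the compact set
\[
C_S:=\{a\in K^*:\ a(\pi(z))\le0\text{ for every $z$ with }\varphi_r(z)\le0\ \forall r\in S\}.
\]
We show that these sets form an isolating family.

Let $a$ be an extreme point of $E(\bar x)$, and choose $\bar z\in Q_y$ with $\pi(\bar z)=\bar x$. Choose each $\xi_r$ in the \emph{relative interior} of $\partial\varphi_r(\bar z)$. By \eqref{E} there is a set $S\subset[M]$ of constraints active at $\bar z$ such that
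\[
(\nabla a,0)=\sum_{r\in S}\lambda_r\xi_r,\qquad\lambda_r>0.
\]
The subgradient inequality gives $a\in C_S$.

Now let $a'\in C_S\cap E(\bar x)$. Then $\bar z$ maximizes $a'\circ\pi$ subject to the constraints in $S$. By (R2), Proposition \ref{kkt}(i) applies to this subsystem. So $(\nabla a',0)=\sum_{r\in S}\mu_r\xi_r'$ with $\mu_r\ge0$ and $\xi_r'\in\partial\varphi_r(\bar z)$. For small $\varepsilon\in(0,1)$, each vector
\[
\lambda_r\xi_r-\varepsilon\mu_r\xi'_r=(\lambda_r-\varepsilon\mu_r)\Big(\xi_r+\frac{\varepsilon\mu_r}{\lambda_r-\varepsilon\mu_r}(\xi_r-\xi_r')\Big)
\]
is a positive multiple of an element of $\partial\varphi_r(\bar z)$, by the choice of $\xi_r$. Hence $a-\varepsilon a'\le0$ on $K$, and $a'':=(a-\varepsilon a')/(1-\varepsilon)$ belongs to $E(\bar x)$. Since $a=(1-\varepsilon)a''+\varepsilon a'$ is extreme, $a'=a$. Thus $C_S\cap E(\bar x)=\{a\}$.

(iii)$\Rightarrow$(ii). Let $g=\max_ig_i$. Fix $y\in Y$ and a member $C$ of an isolating family for $K_y$. We may assume that $C$ is nonempty and that each $a\in C$ vanishes at some $x_a\in K_y$, since discarding the other elements preserves compactness and the isolating property. By Proposition \ref{kkt}(i),
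\[
\nabla a=\lambda\xi+\gamma,\qquad\lambda\ge0,\quad\lambda g(x_a,y)=0,\quad\xi\in\partial g(\cdot,y)(x_a),\quad\gamma\in N(X,x_a).
\]
Extend $\xi$ to $(\xi,\eta)\in\partial g(x_a,y)$ by Proposition \ref{ext}, and put $\tilde a(x,y'):=a(x)+\lambda\langle\eta,y'-y\rangle$. Then $\tilde a\le\lambda g$ on $X\times\R^p$. Evaluating at $(o_y,y)$ gives $\lambda\le1/|g(o_y,y)|$. The subgradients of $g$ are bounded on $X\times Y$. Therefore
\[
G_{y,C}:=\sup_{a\in C}\tilde a
\]
is a finite convex function, and it is nonpositive on the feasible set of (P).

It is also negative at $(o_{y'},y')$ for every $y'\in Y$. Indeed, each $\tilde a(\cdot,y')$ is nonpositive on a fixed ball about $o_{y'}$, and its gradient $\nabla a$ has norm at least $1/\operatorname{diam}K_y$. So adding all the constraints $G_{y,C}\le0$ to (P) gives a reformulation.

Let $x$ be a boundary point of $K_y$, let $a$ be an extreme point of $E(x)$, and choose $C$ with $C\cap E(x)=\{a\}$. By Proposition \ref{kkt}(ii), $G_{y,C}(\cdot,y)$ vanishes at $x$ and has the unique subgradient $\nabla a$ there. These vectors generate $N(K_y,x)$. So \eqref{E} holds, and Proposition \ref{red}(ii) applies. $\Box$

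\medskip
{\it Proof of Theorem \ref{plane}.} Let $C_1,\dots,C_s$ be an isolating family and put $J(a):=\{r:a\in C_r\}$. We show by induction that every $e\in\mathcal E_j$ has an endpoint $a$ with $|J(a)|\ge j+1$. This gives $\mathcal E_s=\emptyset$. The case $j=0$ follows from the definition.

Let $e\in\mathcal E_{j+1}$. There are distinct edges $[a_\nu,b_\nu]\in\mathcal E_j\setminus\{e\}$ whose distance from $e$ tends to zero, labeled so that $|J(a_\nu)|\ge j+1$. Their lengths tend to zero because $K^*$ has finite perimeter. So along a subsequence $a_\nu$ and $b_\nu$ converge to the same point $a\in e$. This point is an endpoint of $e$, since the relative interior of $e$ is open in the boundary of $K^*$ and meets no other edge. As the $C_r$ are closed, $J(a_\nu)\cup J(b_\nu)\subset J(a)$ for large $\nu$ in the subsequence. The isolating property gives $J(b_\nu)\not\subset J(a_\nu)$. Hence $|J(a)|\ge j+2$.

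Conversely, suppose that some $\mathcal E_j$ is empty. Then finitely many of the sets $\mathcal E_i\setminus\mathcal E_{i+1}$ partition the countable set $\mathcal E_0$. An edge touches at most two others, so each of these sets splits into three classes of pairwise disjoint edges. By the definition of $\mathcal E_{i+1}$, each edge then has a neighborhood that meets no other edge of its class. Order the endpoints of each edge arbitrarily. For each class take the closure of the set of first endpoints and the closure of the set of second endpoints. These sets isolate both endpoints of every edge. The set $K^*$ itself serves for the points $x$ at which $E(x)$ is a singleton. $\Box$

\medskip
{\it Proof of Theorem \ref{integer}.} (i) Apply Lemma \ref{loc} with $\bar y=y$ and $\bar x=x_0=x$, making any choice of points and cuts. Let $\Pi$ be the convex hull of the polytopes $\pi(\Pi_h)$, $h\in V(x)$. Then $\Pi\subset x+T(K_y,x)$. On the other hand $Q_h\subset\Pi_h$ for $h\in V(x)$, while the compact sets $\pi(Q_h)$ with $y_h=y$ and $h\notin V(x)$ miss a neighborhood of $x$. So $\Pi$ contains all points of $K_y$ near $x$. Hence $T(K_y,x)=T(\Pi,x)$, which is polyhedral.

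(ii) For $y\in Y$, let $\Gamma_y$ be the set of pairs $(x,a)$ such that $x$ is a boundary point of $K_y$ and $a$ is an extreme point of $E(x)$. This set is semialgebraic, and its projection to $x$ has finite fibers. By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, a continuous semialgebraic map is trivial over each piece of a finite partition of its image. So $\Gamma_y$ is the union of the graphs $\Gamma_{y,j}$ of finitely many continuous maps $u_{y,j}:D_{y,j}\to K_y^*$, with $D_{y,j}\subset K_y$.

Let $I=Y\times\{1,2\}$, and for $\alpha=(y,\sigma)\in I$ put $\alpha^*=(y,3-\sigma)$. As in Balas's formulation of a disjunction \cite{B}, we use variables $w_\alpha\in\R^n$ and $v_\alpha\in\mathbb Z$ for $\alpha\in I$. The assignment belonging to $\alpha=(y,\sigma)$ is $(y,e_\alpha)$, where $e_\alpha$ is a unit vector. Define $\iota_\alpha(x):=(x,w,y,e_\alpha)$, where $w_\alpha=x$ and $w_\beta=0$ for $\beta\ne\alpha$. Let $Z=\conv\bigcup_\alpha\iota_\alpha(X)$. The section of $Z$ at the assignment belonging to $\alpha$ is $\iota_\alpha(X)$.

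Any affine functions $\langle c_\beta,x\rangle+d_\beta$, $\beta\in I$, are the compositions with the maps $\iota_\beta$ of the single linear function $\sum_\beta(\langle c_\beta,w_\beta\rangle+d_\beta v_\beta)$. Fix $M>\max_X\|x\|^2$. For $\alpha=(y,\sigma)$ and $(s,a)\in K_y\times K_y^*$, let $\ell^\alpha_{s,a}$ be the linear function of this form with
\[
\ell^\alpha_{s,a}(\iota_\beta(x))=
\begin{cases}
\|x\|^2-\|x-s\|^2-M,&\beta=\alpha,\\
a(x),&\beta=\alpha^*,\\
-1,&\text{otherwise}.
\end{cases}
\]
Keep the constraints of (P), and for all $\alpha=(y,\sigma)$ and $j$ add
\[
G_{\alpha,j}:=\max\{\ell^\alpha_{s,a}:(s,a)\in\operatorname{cl}\Gamma_{y,j}\}\le0.
\]
For every $\beta=(y',\sigma')$, these functions are nonpositive on $\iota_\beta(K_{y'})$ and negative at $\iota_\beta(o_{y'})$. So (R1) and (R2) hold.

Let $x\in D_{y,j}$. At $\iota_\alpha(x)$ the maximum is attained only when $s=x$, and continuity of $u_{y,j}$ then forces $a=u_{y,j}(x)$. By Proposition \ref{kkt}(ii), the only cut of $G_{\alpha,j}$ at $\iota_\alpha(x)$ is $\ell^\alpha_{x,u_{y,j}(x)}$.

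Now let $f$ be differentiable and convex, and let $\iota_\alpha(x_\alpha)$ be the chosen solution of the subproblem belonging to $\alpha$. Suppose that $(\iota_{\alpha^*}(x),\theta)$ is feasible for (MP). If $x_\alpha$ is a boundary point of $K_y$, the cuts just described give $a(x)\le0$ for every extreme point $a$ of $E(x_\alpha)$. Hence $x-x_\alpha\in T(K_y,x_\alpha)$, and this holds trivially if $x_\alpha$ is an interior point. Since $x_\alpha$ minimizes $f(\cdot,y)$ on $K_y$, the objective cut gives
\[
\theta\ge f(x_\alpha,y)+\langle\nabla_xf(x_\alpha,y),x-x_\alpha\rangle\ge f(x_\alpha,y).
\]
Every element of $I$ has the form $\alpha^*$, so (MP) has the optimal value of (P). $\Box$

\end{document}
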